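# A SHORT PROOF OF THE BAYESIAN CRAMÉR-RAO BOUNDS FOR FACTORIZED LOW-RANK MATRICES, WITH CORRECTED CONSTANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sundin, Chatterjee and Jansson stated Bayesian Cramér-Rao bounds for reconstructing a product of Gaussian factors from linear measurements in Gaussian noise. The hyper-parameters may be known, unknown, or Gamma distributed with shapes larger than 2. As printed, the bounds are false: two coefficients 2 must be 4, and one entry lacks its numerator. This article gives a short proof of the corrected bounds for every sensing matrix. The proof uses the independence of uncorrelated jointly Gaussian vectors in place of the van Trees inequality and the Fisher information of the factors. The bounds on the matrix hold for all estimators with finite mean square error, and the joint bounds with the hyper-parameters hold for the unbiased ones. Examples show that neither coefficient 4 can be lowered.

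***Index Terms*—** Low-rank matrix reconstruction, Bayesian Cramér-Rao bounds, covariance inequality, matrix completion.

## 1. INTRODUCTION

Consider estimating a matrix $X=LR^\top$, with $L\in\mathbb R^{p\times r}$ and $R\in\mathbb R^{q\times r}$, from

$$y=Ax+n,\qquad x=\mathrm{vec}(X), \tag{1}$$

where $A\in\mathbb R^{m\times pq}$ is known and $n\sim\mathcal N(0,\beta^{-1}I_m)$. Bayesian methods such as [2] place Gaussian priors on the factors. The main result of Sundin, Chatterjee and Jansson [1, Propositions 3 and 4] is a closed-form Bayesian Cramér-Rao bound (BCRB) for this model. It has three versions, for known (BCRB-I), deterministic unknown (BCRB-II) and random (BCRB-III) hyper-parameters. Analogous bounds for sparse vectors appear in [3].

The derivation in [1] quotes a weighted van Trees inequality [4]. It then forms the block Fisher information matrix of all parameters, multiplies it on both sides by a Jacobian containing commutation matrices, and averages the resulting terms. The detailed proofs are deferred to an extended manuscript. I have not seen that manuscript and know of no other proof.

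Here a single explicit vector replaces these steps. It is a sum of two terms, each independent of $y$ once one factor is fixed, so it is orthogonal to every estimator. Its covariance gives BCRB-I with no differentiation or integration by parts. Appending two scalars gives BCRB-II, and averaging the same identities gives BCRB-III.

The formulas of [1] cannot be proved exactly as printed. Table 1 lists the changes, and Section 3 shows why they are needed. The corrected matrix $G$ is the one that [1] sets out to compute.

**Table 1.** Corrections to [1, Propositions 3 and 4], in the notation introduced below.

| Quantity | Printed in [1] | Proved here |
|---|---|---|
| Coefficient of $\beta\sigma_1^2A^\top A$ in $G$ | $2$ | $4$ |
| Coefficient of $rI_{pq}$ in $G$ | $2$ | $4$ |
| Numerator of the entry for $s(\gamma)$ | $1$ | $\lVert\nabla s\rVert^4$ in II, $(\mathcal E\lVert\nabla s\rVert^2)^2$ in III |
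| Denominator of that entry in II | a random variable | its expectation |

The tools are classical. Bounding the error through a function orthogonal to all estimators is the method of Weinstein and Weiss [5]. The vector used here is a weighted score of the kind studied in [4, 6], and is implicit in [1]. The model is linear and Gaussian given one factor, a fact that underlies the updates in [2]. Revealing a factor to obtain lower bounds appears, for example, in [7]. The deterministic hyper-parameters are treated as in the hybrid Cramér-Rao bound [3, 8]. The contribution is the direct verification in Proposition 2, the short route from it to all three bounds, and the corrections.

### 1.1. Notations

The symbol $\mathcal E_\theta$ denotes expectation for fixed hyper-parameters $\theta$, while $\mathcal E$ also averages over $\theta$ when it is random. Norms are Euclidean or Frobenius. For a square matrix $U$, let $\Psi(U)=U^\top+\mathrm{tr}(U)I$. Define a linear map $\Phi$ on $pq\times pq$ matrices by

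$$\Phi(U\otimes V)=\Psi(U)\otimes V+U\otimes\Psi(V),\qquad U\in\mathbb R^{q\times q},\ V\in\mathbb R^{p\times p}. \tag{2}$$

Put $B=A^\top A$. Expanding (2) shows that $\Phi(B)$ collects four terms of [1]:

$$\begin{aligned}\Phi(B)={}&\mathcal T_1(B)+\mathcal T_2(B)+I_q\otimes\sum_{j=1}^q(e_j^\top\otimes I_p)B(e_j\otimes I_p)\\&+\Big(\sum_{i=1}^p(I_q\otimes e_i^\top)B(I_q\otimes e_i)\Big)\otimes I_p .\end{aligned}$$

Here $\mathcal T_1$ and $\mathcal T_2$ transpose the first and second Kronecker factor, and the $e_i$ are standard unit vectors.

### 1.2. The factorized model

Let $\theta=(\gamma,\beta)\in(0,\infty)^{r+1}$. Given $\theta$, the noise and the columns

$$\mathbf l_i\sim\mathcal N(0,\gamma_i^{-1}I_p),\qquad \mathbf r_i\sim\mathcal N(0,\gamma_i^{-1}I_q),\qquad i=1,\dots,r,$$

of $L$ and $R$ are independent. Write

$$w=(L,R),\qquad \Gamma=\mathrm{diag}(\gamma),\qquad \sigma_k=\sum_{i=1}^r\gamma_i^{-k}.$$

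For BCRB-III, the variables $\gamma_i\sim\mathrm{Gamma}(a,b)$ and $\beta\sim\mathrm{Gamma}(c,d)$ are independent, with shapes $a,c$ and rates $b,d$.

The target is $\eta=(x,s(\gamma),\beta)$, where $s$ is continuously differentiable. The symmetry of $s$ assumed in [1] will not be needed.

### 1.3. The covariance inequality

An estimator $\hat\eta(y)$ has error $\epsilon=\hat\eta-\eta$, always assumed square integrable. Let $C_\epsilon$ and $C_x$ be the second moment matrices of $\epsilon$ and $\hat x-x$. They are taken under $\mathcal E_\theta$ for BCRB-I and II, and under $\mathcal E$ for BCRB-III.

The bounds of [1] concern unbiased estimators. Here *unbiased* means that $\mathcal E_\theta[\epsilon]=0$ for every $\theta$. This is less restrictive than unbiasedness for every value of $(w,\theta)$. Section 2.3 treats BCRB-III without any such condition.

**Proposition 1** (classical, see [5])**.** *Let $\epsilon$ and $\psi$ be square integrable random vectors with $\mathcal E[\epsilon\psi^\top]=D$ and $\mathcal E[\psi\psi^\top]=M\succ0$. Then $\mathcal E[\epsilon\epsilon^\top]\succeq DM^{-1}D^\top$.*

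*Proof.* The difference is the second moment matrix of $\epsilon-DM^{-1}\psi$. ■

## 2. BCRB FOR THE FACTORIZED MODEL

Note that $x=\sum_i\mathbf r_i\otimes\mathbf l_i$. Set

$$\xi=\sum_{i=1}^r\gamma_i\,\mathbf r_i\otimes\mathbf l_i,\qquad P=RR^\top\otimes I_p,\qquad Q=I_q\otimes LL^\top,$$

and define

$$u=u_1+u_2,\qquad u_1=\beta PA^\top n-\xi,\qquad u_2=\beta QA^\top n-\xi. \tag{3}$$

**Proposition 2.** *For every $\theta$,*

$$\mathcal E_\theta[u\mid y]=0,\qquad \mathcal E_\theta[xu^\top]=-2\sigma_1I_{pq},\qquad \mathcal E_\theta[uu^\top]=G,$$

*where*

$$G=4\beta\sigma_1^2B+4rI_{pq}+\beta\sigma_2\Phi(B)\succ0. \tag{4}$$

*Proof.* Given $R$, the pair $(u_1,y)$ is linear in $(L,n)$, so it is centered and jointly Gaussian. Moreover,

$$\mathcal E_\theta[\xi x^\top\mid R]=\sum_i\gamma_i\,\mathbf r_i\mathbf r_i^\top\otimes\gamma_i^{-1}I_p=P,$$

and hence

$$\mathcal E_\theta[u_1y^\top\mid R]=PA^\top-PA^\top=0 .$$

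Thus $u_1$ and $y$ are independent given $R$, and $\mathcal E_\theta[u_1\mid y,R]=0$. In the same way, $\mathcal E_\theta[u_2\mid y,L]=0$. The first identity follows by the tower property.

Since $n$ is centered and independent of $w$,

$$\mathcal E_\theta[xu^\top]=-2\mathcal E_\theta[x\xi^\top]=-2\mathcal E_\theta[P]=-2\sigma_1I.$$

For the same reason, and because $\mathcal E_\theta[\xi\xi^\top]=\sum_i\gamma_i^2\gamma_i^{-2}I=rI$,

$$\mathcal E_\theta[uu^\top]=4rI+\beta\,\mathcal E_\theta[(P+Q)B(P+Q)]\succ0.$$

The matrices $\tilde P=P-\sigma_1I$ and $\tilde Q=Q-\sigma_1I$ are centered and independent. The last expectation therefore equals

$$4\sigma_1^2B+\mathcal E_\theta[\tilde PB\tilde P+\tilde QB\tilde Q].$$

For a standard Gaussian vector $g$, the entries of $W=gg^\top-I$ satisfy $\mathcal E[W_{ij}W_{kl}]=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. This gives $\mathcal E[WUW]=\Psi(U)$. Now $\tilde P=\sum_i\gamma_i^{-1}W_i\otimes I_p$ with independent copies $W_i$ of $W$, so

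$$\mathcal E_\theta[\tilde P(U\otimes V)\tilde P]=\sigma_2\Psi(U)\otimes V.$$

Likewise, $\mathcal E_\theta[\tilde Q(U\otimes V)\tilde Q]=\sigma_2U\otimes\Psi(V)$. By linearity, $\mathcal E_\theta[\tilde PB\tilde P+\tilde QB\tilde Q]=\sigma_2\Phi(B)$, which proves (4). ■

### 2.1. BCRB-I and II

**Proposition 3.** *Every estimator of $x$ satisfies the BCRB-I*

$$C_x\succeq(2\sigma_1)^2G^{-1}. \tag{5}$$

*Every unbiased estimator of $\eta$ satisfies the BCRB-II*

$$C_\epsilon\succeq\mathrm{diag}\left((2\sigma_1)^2G^{-1},\ \frac{2\|\nabla s\|^4}{(p+q)\|\Gamma^{-1}\nabla s\|^2},\ \frac{2\beta^2}{m}\right), \tag{6}$$

*where the middle entry is read as zero if $\nabla s=0$.*

*Proof.* By Proposition 2, $u$ is orthogonal to all square integrable functions of $y$, including constants. Hence $\mathcal E_\theta[(\hat x-x)u^\top]=2\sigma_1I$, and the other two components of $\epsilon$ are orthogonal to $u$. Proposition 1 with $\psi=u$ gives (5).

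For (6), the density of $(y,w)$ is a constant multiple of

$$f_\theta=\beta^{m/2}e^{-\beta\|y-Ax\|^2/2}\prod_{i=1}^r\gamma_i^{(p+q)/2}e^{-\gamma_i(\|\mathbf l_i\|^2+\|\mathbf r_i\|^2)/2}. \tag{7}$$

Its logarithmic derivatives in $\gamma_i$ and $\beta$ are

$$t_i=\frac{p+q}{2\gamma_i}-\frac{\|\mathbf l_i\|^2+\|\mathbf r_i\|^2}{2},\qquad t_0=\frac m{2\beta}-\frac{\|n\|^2}2 .$$

These are independent, centered, scaled chi-square variables with variances $(p+q)/(2\gamma_i^2)$ and $m/(2\beta^2)$. Put $t=(t_1,\dots,t_r)$ and $\psi=(u,\nabla s^\top t,t_0)$.

The sign change $(L,n)\mapsto(-L,-n)$ preserves the distribution, negates $u$, and fixes $t$ and $t_0$. So $u$ is orthogonal to them, and

$$\mathcal E_\theta[\psi\psi^\top]=\mathrm{diag}\Big(G,\ \frac{p+q}2\|\Gamma^{-1}\nabla s\|^2,\ \frac m{2\beta^2}\Big). \tag{8}$$

Unbiasedness says that $\mathcal E_\theta[(\hat x-x,\hat s,\hat\beta)]=(0,s(\gamma),\beta)$. This may be differentiated under the integral: near $\theta$ the derivatives of (7) are bounded by a constant times $f_{\theta/2}$, and the error is integrable at $\theta/2$. Since $t$ and $t_0$ are centered, the result is $\mathcal E_\theta[\epsilon t_i]=(0,\partial_is,0)$ for $i\ge1$ and $\mathcal E_\theta[\epsilon t_0]=(0,0,1)$. Therefore

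$$\mathcal E_\theta[\epsilon\psi^\top]=\mathrm{diag}\big(2\sigma_1I_{pq},\ \|\nabla s\|^2,\ 1\big). \tag{9}$$

Apply Proposition 1, omitting the middle component of $\psi$ if $\nabla s=0$. ■

### 2.2. BCRB-III

For random hyper-parameters, write

$$\kappa=\frac{p+q}2+a-1,\qquad \nu=\frac m2+c-1,\qquad S_0=\mathcal E\|\nabla s\|^2,\qquad S_1=\mathcal E\|\Gamma^{-1}\nabla s\|^2 .$$

**Proposition 4.** *Let $a,c>2$, and set*

$$\bar G=\frac{4c}d\left(\frac{r^2b^2}{(a-1)^2}+\frac{rb^2}{(a-1)^2(a-2)}\right)B+4rI_{pq}+\frac cd\,\frac{rb^2}{(a-1)(a-2)}\,\Phi(B).$$

*Every estimator of $x$ satisfies $C_x\succeq\big(\frac{2rb}{a-1}\big)^2\bar G^{-1}$. If $S_0$ and $S_1$ are positive and finite, every unbiased estimator of $\eta$ satisfies the BCRB-III*

$$C_\epsilon\succeq\mathrm{diag}\left(\Big(\frac{2rb}{a-1}\Big)^2\bar G^{-1},\ \frac{S_0^2}{\kappa S_1},\ \frac{(c-1)(c-2)}{\nu d^2}\right). \tag{10}$$

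*This remains true with $\kappa$ and $\nu$ lowered to $(p+q)/2$ and $m/2$.*

*Proof.* The required Gamma moments are

$$\mathcal E\gamma_i^{-1}=\frac b{a-1},\quad \mathcal E\gamma_i^{-2}=\frac{b^2}{(a-1)(a-2)},\quad \mathcal E\beta=\frac cd,\quad \mathcal E\beta^{-2}=\frac{d^2}{(c-1)(c-2)}.$$

By independence, they give $\mathcal E\sigma_1=rb/(a-1)$ and $\mathcal EG=\bar G$. Average (8) and (9) over $\theta$ and apply Proposition 1. This proves (10) with $(p+q)/2$ and $m/2$, and hence also with the larger $\kappa$ and $\nu$. The bound on $C_x$ uses only the upper left blocks of (8) and (9), which hold for every estimator. ■

This completes the proof of the three corrected bounds.

### 2.3. BCRB-III for biased estimators

Unbiasedness can also be removed from the joint bound (10). This supplement is not used above. It relies on integration by parts against a vector field, as in [4, 9], and on the standard Bochner-type formula for the variance of a divergence. Both are derived in the proof.

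**Proposition 5.** *Let $a,c>2$ and $s\in C^3$. Suppose that $0<S_0<\infty$, and that $\mathcal E[\|\Gamma^{-1}\|^2\|\nabla s\|^2]$ and $H=\mathcal E\|\nabla^2s\|^2$ are finite. Then every estimator satisfies (10) with $\kappa S_1$ replaced by $\kappa S_1+H$. In particular, (10) holds unchanged for nonzero linear $s$.*

*Proof.* By (7), given $(y,w)$ the variables $\gamma_i$ and $\beta$ are independent and Gamma distributed, with shapes $\kappa+1$ and $\nu+1$. The logarithmic derivatives of their densities are

$$h_i=t_i+\frac{a-1}{\gamma_i}-b,\qquad h_0=t_0+\frac{c-1}\beta-d.$$

Gamma moments give $\mathcal E[h_0\mid y,w]=0$, $\mathcal E[\beta h_0]=-1$ and $\mathcal Eh_0^2=\nu\,\mathcal E\beta^{-2}$.

Let $v$ be a compactly supported $C^2$ vector field on $(0,\infty)^r$, with Jacobian $v'$. Put $T_v=\sum_{i=1}^r(v_ih_i+\partial_iv_i)$. For $\phi$ continuously differentiable in $\gamma$, integration by parts gives

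$$\mathcal E[\phi T_v\mid y,w]=-\mathcal E[v^\top\nabla_\gamma\phi\mid y,w]. \tag{11}$$

Take $\psi=(u,T_v,h_0)$. Its three components are mutually orthogonal, by the sign change used for (8) and by conditional independence. Proposition 2, (11) and the moments of $h_0$ give

$$\mathcal E[\epsilon\psi^\top]=\mathrm{diag}\big(2\mathcal E[\sigma_1]I,\ \mathcal E[v^\top\nabla s],\ 1\big).$$

Since $\partial_jh_i=-\kappa\delta_{ij}/\gamma_i^2$, the product rule gives

$$v^\top\nabla_\gamma T_v=T_{v'v}-\kappa\|\Gamma^{-1}v\|^2-\mathrm{tr}(v'v').$$

The term $T_{v'v}$ has mean zero, again by integration by parts. So (11) with $\phi=T_v$ yields

$$\mathcal ET_v^2=\kappa\,\mathcal E\|\Gamma^{-1}v\|^2+\mathcal E\,\mathrm{tr}(v'v').$$

Finally choose $v=\chi(N^{-1}\log\gamma)\nabla s$, where $\chi$ is smooth and compactly supported, $\chi(0)=1$, and the logarithm acts componentwise. The gradient of the cutoff is $O(\|\Gamma^{-1}\|/N)$. As $N\to\infty$, dominated convergence gives $\mathcal E[v^\top\nabla s]\to S_0$ and $\mathcal ET_v^2\to\kappa S_1+H$. Apply Proposition 1 and pass to the limit. ■

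## 3. EVALUATION IN EXAMPLES

### 3.1. The two coefficients

Differentiating (7) in the factors shows that $u=(\partial x/\partial w)\nabla_w\log f_\theta$. Thus $G$ is the averaged, weighted Fisher information that [1] seeks to evaluate. The matrix printed there equals $\mathcal E_\theta[u_1u_1^\top+u_2u_2^\top]$. It lacks the two cross terms, each equal to $\beta\sigma_1^2B+rI$.

**Proposition 6.** *Let $\lambda,\mu>0$. Suppose that (5) holds for all instances of the model and all unbiased $\hat x$ when $G$ is replaced by*

$$\lambda\beta\sigma_1^2B+\mu rI+\beta\sigma_2\Phi(B).$$

*Then $\lambda\ge4$ and $\mu\ge4$.*

*Proof.* Let all $\gamma_i=1$. The estimator $\hat x=0$ is unbiased and has $C_x=rI$. As $\beta\to0$, the supposed bound tends to $(4r/\mu)I$. Hence $\mu\ge4$.

Next take $p=q=k$ and $r=\gamma_1=\beta=1$. Let $e=\mathrm{vec}(I_k)$ and $A=(I+\tau ee^\top)^{1/2}$, with $\tau>0$. The estimator $\hat x=A^{-1}y$ is unbiased even for each fixed $X$, and $C_x=B^{-1}$.

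From (2) and $ee^\top=\sum_{i,j}e_ie_j^\top\otimes e_ie_j^\top$,

$$\Phi(I)=(2k+2)I,\qquad \Phi(ee^\top)=2K+2I,$$

where $K\,\mathrm{vec}(Z)=\mathrm{vec}(Z^\top)$. So $e$ is an eigenvector of both $B$ and $\Phi(B)$. In this direction the supposed bound reads

$$\frac1{1+k\tau}\ \ge\ \frac4{\lambda(1+k\tau)+\mu+2k+2+4\tau}. \tag{12}$$

Letting $k=\tau\to\infty$ gives $\lambda\ge4$. ■

For the printed values $\lambda=\mu=2$, the choice $k=3$, $\tau=5$ already turns (12) into the false inequality $1/16\ge2/31$.

This example also refutes the printed joint bounds. Append five zero rows to $A$, which leaves $B$ unchanged, and call the extra measurements $\tilde y$. Then

$$\hat\beta=3/\|\tilde y\|^2,\qquad \hat s=\hat x_1^2-[B^{-1}]_{11}\,\tilde y_1^2$$

are unbiased, finite-variance estimators of $\beta$ and $s=\sigma_2$. So the printed BCRB-II fails for an unbiased $\hat\eta$. For BCRB-III, let $a=b=c=d\to\infty$. All moments involved converge to their values at $\gamma_1=\beta=1$, so the strict violation persists.

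### 3.2. The entry for $s(\gamma)$

Replace $(s,\hat s)$ by $(\delta s,\delta\hat s)$ in the last example. The mean square error of $\hat s$ is multiplied by $\delta^2$, whereas the entry printed in [1] is multiplied by $\delta^{-2}$. That entry therefore fails for small $\delta$. The numerators in (6) and (10) restore the correct scaling.

For biased estimators, the term $H$ in Proposition 5 cannot be dropped. Take $s=\sum_i\sin(N\gamma_i)$ and $\hat s=\mathcal Es$. The mean square error is at most $r^2$. However, $S_0\sim rN^2/2$ by the Riemann-Lebesgue lemma and $S_1\le N^2\mathcal E\sigma_2$, so $S_0^2/(\kappa S_1)\to\infty$.

### 3.3. Matrix completion

Let $\omega_{ij}\in\{0,1\}$ indicate whether $X_{ij}$ is observed. Let $m_i$ and $m_j'$ count the observations in row $i$ and column $j$. Then $B$ and $\Phi(B)$ are diagonal, with entries $\omega_{ij}$ and $2\omega_{ij}+m_i+m_j'$. For every estimator, (5) gives

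$$\mathcal E_\theta(\hat X_{ij}-X_{ij})^2\ge\frac{4\sigma_1^2}{4r+\beta(4\sigma_1^2+2\sigma_2)\omega_{ij}+\beta\sigma_2(m_i+m_j')} .$$

If the precisions $\gamma_i$ are equal and $m_i=m_j'=0$, the right side is the prior variance $\sigma_2$, which $\hat X_{ij}=0$ attains. The printed bound is twice this value.

## 4. CONCLUSION

The three bounds of [1], corrected as in Table 1, follow from the covariance inequality, the vector (3) and two scalar scores. Conditioning on one factor at a time makes (3) orthogonal to every estimator, so neither the van Trees inequality nor the Fisher information matrix of the factors is needed. The bounds on the matrix require no unbiasedness, and the two corrected coefficients are the smallest that are valid in general.

## REFERENCES

[1] M. Sundin, S. Chatterjee and M. Jansson, "Bayesian Cramér-Rao bounds for factorized model based low rank matrix reconstruction," in *Proc. European Signal Processing Conference (EUSIPCO)*, 2016.

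[2] S. D. Babacan, M. Luessi, R. Molina and A. K. Katsaggelos, "Sparse Bayesian methods for low-rank matrix estimation," *IEEE Trans. Signal Processing*, vol. 60, no. 8, pp. 3964–3977, 2012.

[3] R. Prasad and C. R. Murthy, "Cramér-Rao-type bounds for sparse Bayesian learning," *IEEE Trans. Signal Processing*, vol. 61, no. 3, 2013. arXiv:1202.1119.

[4] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[5] E. Weinstein and A. J. Weiss, "A general class of lower bounds in parameter estimation," *IEEE Trans. Information Theory*, vol. 34, no. 2, pp. 338–342, 1988.

[6] B. Z. Bobrovsky, E. Mayer-Wolf and M. Zakai, "Some classes of global Cramér-Rao bounds," *Annals of Statistics*, vol. 15, no. 4, pp. 1421–1438, 1987.

[7] A. Montanari and Y. Wu, "Fundamental limits of low-rank matrix estimation with diverging aspect ratios," arXiv:2211.00488, 2022.

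[8] Y. Rockah and P. M. Schultheiss, "Array shape calibration using sources in unknown locations, Part I: Far-field sources," *IEEE Trans. Acoustics, Speech, and Signal Processing*, vol. 35, no. 3, pp. 286–299, 1987.

[9] M. Tsang, "Physics-inspired forms of the Bayesian Cramér-Rao bound," *Physical Review A*, vol. 102, 062217, 2020.
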